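\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\sfb}{\mathsf{b}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
\textbf{\Large A Smoothness Threshold for the Francis--Byrnes--Isidori Equations with a Planar Exosystem and a Transversal Loss of Relative Degree}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the Francis--Byrnes--Isidori (FBI) equations of an analytic single-input single-output control-affine plant whose input reaches the output at least two differentiations earlier than it does in the linearized plant. The exosystem is an analytic nondegenerate planar center. We assume that the linearized plant is stabilizable and non-resonant, and that its steady state crosses the singular set of the relative degree transversally. Solvability is then governed by one number $\nu$, given explicitly by the frequency of the exosystem and the linear and quadratic terms of the plant. If $0\le k<\nu-1$, there are infinitely many $C^k$ solutions for every analytic reference with non-zero linear part. If $k>\nu-1$, there is no $C^k$ solution for a generic analytic reference. In particular, a plant can be exactly regulated at high frequencies and generically not at low ones, however small the amplitude.
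\end{abstract}

\section{Introduction}\label{sec:intro}
Let a plant and an exosystem be given by
\begin{equation}\label{eqn:sys}
\begin{aligned}
\dot x&=f(x)+g(x)u\\
\dot w&=s(w)\\
y&=h(x)+p(w)
\end{aligned}
\end{equation}
with state $x\in\real^n$, exogenous variable $w\in\real^2$, scalar input $u$ and scalar error $y$. All maps are real analytic near the origin, and $f,s,h,p$ vanish there. We write $A=Df(0)$, $B=g(0)$ and $C=Dh(0)$, and we call $p$ the reference. The \emph{state feedback regulator problem} asks for a $C^2$ feedback $u(x,w)$, vanishing at the origin, which makes $x=0$ exponentially stable when $w=0$ and drives $y$ to zero from all small initial conditions. Francis \cite{Francis} solved the linear problem, and the nonlinear one is reduced to a partial differential equation by the following result \cite{IB}.

\begin{theorem}[Isidori--Byrnes]\label{thm:IB}
Let $(A,B)$ be stabilizable, let $w=0$ be Lyapunov stable, and let all nearby points be Poisson stable. The state feedback regulator problem has a solution exactly when the FBI equations
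\begin{equation}\label{eqn:fbi}
\begin{aligned}
D\pi(w)\,s(w)&=f(\pi(w))+g(\pi(w))\kappa(w)\\
0&=h(\pi(w))+p(w)
\end{aligned}
\end{equation}
have a $C^2$ solution $(\pi,\kappa)$ near $w=0$ with $\pi(0)=0$ and $\kappa(0)=0$.
\end{theorem}

If no zero of the linearized plant resonates with the exosystem, then \eqref{eqn:fbi} has a formal power series solution, as shown by Huang and Rugh \cite{HR} and Krener \cite{Krener}. True solutions are usually obtained from the zero dynamics of a plant with a well-defined relative degree \cite{IB,Huang}. For such a plant with hyperbolic zero dynamics, and for a nondegenerate planar center as exosystem, Aguilar and Krener \cite{AK} proved that the solution is unique and analytic. They compute it from periodic boundary value problems along the orbits of the exosystem. Aguilar \cite{Aguilar} later replaced hyperbolicity by a non-resonance condition for periodic exosystems.

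The mechanical example in \cite{AK} is an inverted pendulum on a cart, in which the cart follows the reference. Suppose that the bob is to follow it instead. The linearized plant then has relative degree four and no zeros, but the input already appears in $\ddot y$, with a coefficient that vanishes at the origin. The formal series still exists, while the boundary value problem becomes singular twice on every orbit. This suggests the question studied here. \emph{When the relative degree drops by two or more, do the boundary value problems still assemble into a solution of the FBI equations, and how smooth can it be?}

Tracking through a singular point was studied by Hirschorn and Davis \cite{HD}. Crouch, Ighneiwa and Lamnabhi-Lagarrigue \cite{CIL} related the multiplicity and smoothness of the tracking controls to singular ordinary differential equations; see also \cite{JL}. The local exponent used below belongs to this circle of ideas. Those results concern the passage through a singularity, and they do not decide whether a periodic steady state exists. Approximate, switched and regularized controllers are designed in \cite{HSK,TS,Borisevich}. Grizzle, Di Benedetto and Lamnabhi-Lagarrigue \cite{GDL} proved that a relative degree is necessary for an analytic compensator to track an open set of signals, which leaves open the signals of one exosystem. We know of no published solvability criterion for \eqref{eqn:fbi} in the present situation.

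In this paper we answer the question for stabilizable, non-resonant plants whose linear steady state crosses the singular set transversally. The answer is given by a number $\nu$ that cannot be read from the linearization. For $0\le k<\nu-1$, every reference with $Dp(0)\ne0$ admits infinitely many $C^k$ solutions. For $k>\nu-1$, a generic reference admits none. The borderline value $k=\nu-1$ is not decided. The main difficulty is existence, since the problem is a singular perturbation of arbitrary order whose leading coefficient changes sign, and it must be solved at every small amplitude.

The paper is arranged as follows. In Section~\ref{sec:periodic} we define $\nu$, state the theorem, and pass to periodic boundary value problems. Solutions are constructed in Section~\ref{sec:exist}, and nonexistence is proved in Section~\ref{sec:nonexist}. Section~\ref{sec:examples} treats the pendulum and two polynomial plants.

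\begin{remark}
Throughout, $k\geq0$ is a real number, and $C^k$ is the H\"older class when $k$ is not an integer. A \emph{$C^k$ solution} is a pair of $C^k$ maps $(\pi,\kappa)$, with $\pi$ at least $C^1$, which vanish at $w=0$ and satisfy \eqref{eqn:fbi} on some neighborhood of it. To speak of generic references we fix any $R>0$ and use the separable Banach space $\cP$ of real series $p=\sum_{i+j\ge1}p_{ij}w_1^iw_2^j$ with $\sum|p_{ij}|R^{i+j}<\infty$. A subset of $\cP$ is \emph{residual} if its complement is meager.
\end{remark}

%=====================================================
\section{Periodic solutions across the singular set}\label{sec:periodic}
Our first two assumptions are standard.
\begin{itemize}
\item[(A1)] The origin is a center of the exosystem, and $Ds(0)$ has eigenvalues $\pm i\omega$ with $\omega>0$.
\item[(A2)] The pair $(A,B)$ is stabilizable, and $\begin{pmatrix}A-ij\omega I&B\\ C&0\end{pmatrix}$ is invertible for every $j\in\mathbb Z$.
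\end{itemize}
By (A2) there is a least $r\geq1$ with $CA^{r-1}B\ne0$. Let $\rho\ge1$ be the least integer for which
\[
a:=L_gL_f^{\rho-1}h
\]
is not identically zero. Since $L_gL_f^{j-1}h(0)=CA^{j-1}B$, we have $\rho\le r$, with equality exactly when the relative degree is well defined at the origin. We call $\{a=0\}$ the singular set. Let $(\hat x,\hat u)\in\mathbb C^n\times\mathbb C$ be the solution of
\[
i\omega\hat x=A\hat x+B\hat u,\qquad C\hat x=1,
\]
which describes the steady state of the linearized plant. The remaining assumptions are these.
\begin{itemize}
\item[(A3)] The drop $d:=r-\rho$ is at least two.
\item[(A4)] The crossing is transversal, in the sense that $Da(0)\hat x\ne0$.
\end{itemize}
Define
\begin{equation}\label{eqn:nu}
\nu=-\frac1\omega\,\im\frac{D(L_gL_f^\rho h)(0)\,\hat x+L_ga(0)\,\hat u}{Da(0)\,\hat x}.
\end{equation}
This number depends only on $\omega$, the 2-jets of $f$ and $h$, and the 1-jet of $g$.

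\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A4)}.
\begin{itemize}
\item[\textup{(i)}] If $0\le k<\nu-1$ and $Dp(0)\neq0$, then the FBI equations have a $C^k$ solution with $\pi\in C^{k+1}$. There are infinitely many distinct germs of such solutions.
\item[\textup{(ii)}] For all $p$ in a residual subset of $\cP$, the FBI equations have no $C^k$ solution for any $k\ge0$ with $k>\nu-1$. For these $p$ the formal solution diverges, and if $\nu<1$ there is not even a $C^0$ solution.
\end{itemize}
\end{theorem}

Taking $k=2$ and applying Theorem~\ref{thm:IB} gives the following.

\begin{corollary}\label{cor:reg}
Assume \textup{(A1)--(A4)}. If $\nu>3$, the state feedback regulator problem is solvable for every reference with $Dp(0)\ne0$. If $\nu<3$, it is unsolvable for a residual set of references.
\end{corollary}

\begin{remark}
If a feedback that is only continuous in $w$ is acceptable, then $\nu>1$ suffices. Indeed, take a $C^0$ solution, a matrix $K$ with $A+BK$ Hurwitz, and $u=\kappa(w)+K(x-\pi(w))$. Near the origin, $e=x-\pi(w)$ satisfies $\dot e=(A+BK+o(1))e$.
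\end{remark}

We prepare the proof with three reductions. First, we may assume that \emph{$A$ is Hurwitz}. To see this, replace $f$, $u$, $\kappa$ by $f+gKx$, $u-Kx$, $\kappa-K\pi$. This preserves $C^k$ solutions, the assumptions, and $r$, $\rho$, $a$, $\hat x$. It adds $aKg$ to the function $L_gL_f^\rho h+uL_ga$. The numerator in \eqref{eqn:nu} is the differential of this function at the origin, applied to $(\hat x,\hat u)$. It therefore changes by a real multiple of the denominator, and $\nu$ is unchanged.

Second, we put
\[
b=(1+L_f)^\rho h,\qquad v=-(1+L_s)^\rho p,\qquad m(x,u)=L_gb(x)+uL_ga(x).
\]
Along trajectories with continuous input, $(1+\frac{d}{dt})^\rho y=a(x)u+b(x)-v(w)$. Hence a periodic trajectory has $y\equiv0$ if and only if $a(x)u+b(x)=v(w)$. Since $L_gb=L_gL_f^\rho h+\rho a$, the numerator in \eqref{eqn:nu} may be replaced by $Dm(0,0)(\hat x,\hat u)$. By (A3), $a(0)=0$ and $m(0,0)=CA^\rho B=0$. The transfer function
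\begin{equation}\label{eqn:G}
G(\lambda)=Db(0)(\lambda I-A)^{-1}B=(1+\lambda)^\rho\,C(\lambda I-A)^{-1}B
\end{equation}
has relative degree $d$, and it has no zeros or poles in $i\omega\mathbb Z$.

Third, the normal form of an analytic nondegenerate center converges \cite{Bibikov}. That is, there is a real analytic coordinate $\zeta=\zeta(w)\in\mathbb C$ in which $\dot\zeta=i\Omega\zeta$, where $\Omega$ is a real analytic function of $|\zeta|^2$ with value $\omega$ at zero. Let $w_\eps(\theta)$ be the point with $\zeta=\eps e^{i\theta}$. On the orbit $w_\eps$ the FBI equations become the boundary value problem
\begin{subequations}\label{eqn:bvp}
\begin{align}
\Omega x'&=f(x)+g(x)u,\label{eqn:bvp1}\\
a(x)u+b(x)&=v(w_\eps(\theta)),\label{eqn:bvp2}
\end{align}
\end{subequations}
for $2\pi$-periodic functions of $\theta$. A simple zero of $\theta\mapsto a(x(\theta))$ will be called a \emph{crossing}. Its \emph{exponent} is the value there of
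\begin{equation}\label{eqn:exponent}
-\frac{m(x,u)}{\Omega\,(a(x))'}.
\end{equation}

For periodic functions, \eqref{eqn:bvp1} is equivalent to
\[
x(\theta)=\Omega^{-1}\int_0^\infty e^{At/\Omega}\,[f(x)-Ax+g(x)u](\theta-t)\,dt .
\]
By the contraction principle, each small continuous $u$ gives a unique small solution $x=X_\eps(u)$. Let $\cA_\sigma$ be the separable Banach algebra of $2\pi$-periodic functions that are real on $\real$, continuous on $|\im\theta|\le\sigma$ and holomorphic inside, with the supremum norm. The same argument works in $\cA_\sigma$, with smallness conditions independent of $\sigma$, and $X_\eps(u)$ is analytic in $(\eps,u)$.

By (A2), the FBI equations can be solved degree by degree \cite{HR,Krener}. Let $(\pi_N,\kappa_N)$ be the formal solution truncated at degree $N\geq1$, and set
\[
u_\eps=\kappa_N(w_\eps),\qquad x_\eps=X_\eps(u_\eps),\qquad a_\eps=a(x_\eps).
\]
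These functions are analytic in $(\eps,\theta)$, also at $\eps=0$. As $\pi_N(w_\eps)$ satisfies \eqref{eqn:bvp1} up to $O(\eps^{N+1})$, we have
\begin{equation}\label{eqn:residual}
x_\eps-\pi_N(w_\eps)=O(\eps^{N+1}),\qquad e_\eps:=a_\eps u_\eps+b(x_\eps)-v(w_\eps)=O(\eps^{N+1}),
\end{equation}
together with all derivatives in $\theta$.

\begin{lemma}\label{lem:cross}
Let $Dp(0)\ne0$. After a shift of $\theta$ there are constants $c_0>0$ and $c_1$ with the following property. If $(x,u)=(x_\eps,u_\eps)$, or if $(x,u)=(\pi(w_\eps),\kappa(w_\eps))$ for a $C^0$ solution, then as $\eps\to0$
\[
\frac{a(x)}{\eps}\to c_0\sin\theta\ \text{ in }C^1,\qquad
\frac{m(x,u)}{\eps\Omega}\to-\nu c_0\cos\theta+c_1\sin\theta\ \text{ uniformly}.
\]
Hence for small $\eps$ the function $a(x)$ has exactly two zeros, both are crossings, and both exponents tend to $\nu$.
\end{lemma}

\begin{proof}
For a $C^0$ solution, the identity $g(\pi)\kappa=D\pi\,s-f(\pi)$ and $B\ne0$ show that $\kappa$ is differentiable at zero. In both cases, therefore, the linear parts solve the linearized FBI equations. Write $p(w_\eps)=-\eps\re(ce^{i\theta})+O(\eps^2)$ with $c\neq0$. Then $x/\eps\to\re(c\hat xe^{i\theta})$ in $C^1$, and $u/\eps\to\re(c\hat ue^{i\theta})$ uniformly. By (A4) we can shift $\theta$ so that $c\,Da(0)\hat x=-ic_0$ with $c_0>0$, which gives the first limit. The quotient $\Gamma=Dm(0,0)(\hat x,\hat u)/(Da(0)\hat x)$ has imaginary part $-\nu\omega$, and $m(x,u)/\eps\to c_0\im(\Gamma e^{i\theta})$. This gives the second limit.
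\end{proof}

\begin{remark}
Both crossings have the same limiting exponent because the exosystem is planar, so that they are antipodal to first order. When $d=1$, as for the ball and beam \cite{HSK}, we have $m(0,0)\ne0$ and \eqref{eqn:exponent} has no finite limit. That case is not considered here.
\end{remark}

%=====================================================
\section{Construction of solutions below the threshold}\label{sec:exist}
In this section we prove Theorem~\ref{thm:main}(i). We first show that the linearization of \eqref{eqn:bvp} at $(x_\eps,u_\eps)$ has a right inverse bounded by a power of $1/\eps$ that does not depend on $N$. We then treat the positions of the crossings as unknowns, which avoids a loss of derivatives, and correct $(x_\eps,u_\eps)$ by a contraction. Since $k<\nu-1$, we can fix $\beta$ with
\[
\beta>k+\tfrac12,\qquad 0<\mu:=\nu-\beta-\tfrac12<\tfrac14 .
\]

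Let $H^t$ be the Sobolev space of real $2\pi$-periodic functions, with norm $\|\varphi\|_t=\|\Lambda^t\varphi\|_{L^2}$, where $\partial=d/d\theta$ and $\Lambda=(1-\partial^2)^{1/2}$. The $L^2$ pairing is $\langle\cdot,\cdot\rangle$. The operator $\partial^{-1}$ multiplies the $j$th Fourier coefficient by $1/(ij)$ and annihilates constants. The sign $\lesssim$ hides constants independent of small $\eps>0$; they may depend on $N$. We write $O_l$ for any operator that is bounded from $H^t$ to $H^{t-l}$ for every $t$, uniformly in $\eps$. We use the standard commutator formula
\begin{equation}\label{eqn:comm}
[\mathcal M,\chi]=l\,\chi'\partial^{-1}\mathcal M+O_{l-2},
\end{equation}
where $\mathcal M$ is $\Lambda^l$ or an integer power $\partial^l$, and $\chi$ ranges over a bounded set of smooth functions.

The derivative of $u\mapsto a(X_\eps(u))u+b(X_\eps(u))$ at $u_\eps$ is
\[
P_\eps=a_\eps+C_\eps(\Omega\partial-A_\eps)^{-1}B_\eps,
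\]
where $A_\eps=Df(x_\eps)+u_\eps Dg(x_\eps)$, $B_\eps=g(x_\eps)$ and $C_\eps=Db(x_\eps)+u_\eps Da(x_\eps)$. Note that $C_\eps B_\eps=m(x_\eps,u_\eps)$.

The next proof uses multipliers in the manner of Friedrichs \cite{Friedrichs}. The idea of estimating above a threshold regularity at a source and below it at a sink comes from the radial point estimates of Melrose \cite{Melrose} and Vasy \cite{Vasy}. We need none of their results.

\begin{lemma}\label{lem:linear}
For small $\eps>0$, the operator $P_\eps$ has a linear right inverse $H^{\beta+1}\to H^\beta$ of norm $O(\eps^{-3})$.
\end{lemma}

\begin{proof}
It suffices to prove that
\begin{equation}\label{eqn:dual}
\|\psi\|_{-\beta-1}\lesssim\eps^{-3}\|P_\eps^*\psi\|_{-\beta}
\end{equation}
for smooth $\psi$, where $P_\eps^*$ is the $L^2$ adjoint. Indeed, for $\eta\in H^{\beta+1}$ the functional $P_\eps^*\psi\mapsto\langle\eta,\psi\rangle$ is then bounded on a subspace of $H^{-\beta}$. Its extension of least norm is an element $u\in H^\beta$, linear in $\eta$, with $P_\eps u=\eta$.

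\emph{Step 1: the form of the operator.} The difference $(\Omega\partial-A_\eps)^{-1}-\Omega^{-1}\partial^{-1}$ has order $-2$ and depends smoothly on $\eps$. So does $P_\eps-a_\eps-\Omega^{-1}m(x_\eps,u_\eps)\partial^{-1}$, and at $\eps=0$ this operator equals $P_0=G(\omega\partial)$. Hence
\[
P_\eps=P_0+\eps(\alpha+\gamma\partial^{-1}+O_{-2}),\qquad
\alpha=\frac{a_\eps}{\eps},\quad\gamma=\frac{m(x_\eps,u_\eps)}{\eps\Omega}.
\]
By analyticity, $\alpha$ and $\gamma$ converge in $C^\infty$ to the limits in Lemma~\ref{lem:cross}. By \eqref{eqn:G}, $P_0^*$ is an isomorphism $H^t\to H^{t+d}$, and $(P_0^*)^{-1}=c_2\partial^{d-1}(\partial+c_3)+O_{d-2}$ with real constants $c_2\ne0$ and $c_3$. Define $T$ and $Q$ by
\[
T=(P_0^*)^{-1}\Lambda^{-\beta-1}P_\eps^*\Lambda^{\beta+1}=1+\eps Q .
\]
With $\psi=\Lambda^{\beta+1}\varphi$ and $E=\|T\varphi\|_{1-d}$, the estimate \eqref{eqn:dual} is equivalent to $\|\varphi\|_0\lesssim\eps^{-3}E$. Formula \eqref{eqn:comm} gives
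\[
Q=c_2\partial^{d-1}\left(\alpha\partial+\tfrac12\alpha'+q\right)+O_{d-2},\qquad
q=-\gamma-(\beta+\tfrac12)\alpha'+c_3\alpha .
\]
Let $S=\pm\partial^{1-d}$, with the sign chosen so that
\begin{equation}\label{eqn:sign}
\langle S\varphi,\varphi\rangle\ge0\quad\text{for all real }\varphi .
\end{equation}
For even $d$ either sign will do, because $S$ is skew. We absorb the factor $\pm c_2$ into $\alpha$ and $q$, and if it is negative we shift $\theta$ by a half period for the rest of this proof. Then
\[
SQ=V+O_{-1},\qquad V=\alpha\partial+\tfrac12\alpha'+q,
\]
where $\alpha\to c\sin\theta$ and $q\to c\mu\cos\theta+\tilde c\sin\theta$ for some $c>0$ and $\tilde c\in\real$. For any smooth weight $\varpi$, integration by parts gives
\begin{equation}\label{eqn:parts}
\langle V\varphi,\varpi\varphi\rangle=\int\left(\varpi q-\tfrac12\varpi'\alpha\right)\varphi^2 .
\end{equation}

\emph{Step 2: high frequencies.} Take $\varpi=\sinh(M\cos\theta)$. The coefficient in \eqref{eqn:parts} tends to
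\[
\cosh(M\cos\theta)\left[\tanh(M\cos\theta)(c\mu\cos\theta+\tilde c\sin\theta)+\tfrac12Mc\sin^2\theta\right].
\]
Since $\mu>0$, the first term in brackets is positive on a neighborhood of $\{0,\pi\}$ independent of $M$. Elsewhere the second term dominates once $M$ is large. Hence $\|\varphi\|_0\lesssim\|V\varphi\|_0$. As $\eps Q=T-1$ and $d\ge2$, it follows that
\begin{equation}\label{eqn:high}
\|\varphi\|_0\lesssim\eps^{-1}\left(E+\|\varphi\|_{-1}\right).
\end{equation}

\emph{Step 3: away from the sink.} Let $\theta_*$ be the zero of $\alpha$ near $\pi$, and let $\chi=(1-\cos(\theta-\theta_*))^M$ with $M$ a large integer. By \eqref{eqn:comm}, $S\chi Q=\chi V-(d-1)\chi'\alpha+O_{-1}$. Using \eqref{eqn:parts} with $\varpi=\chi^2$, we get
\[
\langle S\chi Q\varphi,\chi\varphi\rangle=\int\left(q-d\,\alpha\chi'/\chi\right)\chi^2\varphi^2+O(\|\varphi\|_{-1/2}^2).
\]
Here $-\alpha\chi'/\chi=-M\alpha\cot\frac{\theta-\theta_*}2$ tends uniformly to $Mc(1-\cos\theta)$. The limit of $q$ is positive near $\theta=0$, so for large $M$ the factor in parentheses has a positive lower bound. On the other hand, by \eqref{eqn:sign},
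\[
\eps\langle S\chi Q\varphi,\chi\varphi\rangle
=\langle S\chi T\varphi,\chi\varphi\rangle-\langle S\chi\varphi,\chi\varphi\rangle\lesssim E\|\varphi\|_0 .
\]
Therefore
\begin{equation}\label{eqn:away}
\|\chi\varphi\|_0^2\lesssim\eps^{-1}E\|\varphi\|_0+\|\varphi\|_{-1/2}^2 .
\end{equation}

\emph{Step 4: at the sink.} Put $\varphi_1=\Lambda^{-1/4}\varphi$. By \eqref{eqn:comm}, $\Lambda^{-1/4}SQ\Lambda^{1/4}=V-\frac14\alpha'+O_{-1}$. Pairing $S\Lambda^{-1/4}T\varphi$ with $\varphi_1$ and using \eqref{eqn:sign} again, we find
\[
\int\left(q-\tfrac14\alpha'\right)\varphi_1^2\lesssim\eps^{-1}E\|\varphi\|_0+\|\varphi\|_{-1/2}^2 .
\]
Since $\mu<\frac14$, the coefficient on the left has a positive lower bound near $\pi$. Away from $\pi$ the function $\chi$ has a positive lower bound, and $\|\chi\varphi_1\|_0\lesssim\|\chi\varphi\|_0+\|\varphi\|_{-1}$. Adding a large multiple of \eqref{eqn:away} gives
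\[
\|\varphi\|_{-1/4}^2\lesssim\eps^{-1}E\|\varphi\|_0+\|\varphi\|_{-1/2}^2 .
\]

\emph{Step 5: low frequencies.} By interpolation, $\|\varphi\|_{-1/2}$ is at most an arbitrarily small multiple of $\|\varphi\|_{-1/4}$ plus a constant times $\|\varphi\|_{-d-1}$. From $\varphi=T\varphi-\eps Q\varphi$ we have $\|\varphi\|_{-d-1}\lesssim E+\eps\|\varphi\|_{-1}$. Thus, for small $\eps$,
\[
\|\varphi\|_{-1/4}^2\lesssim\eps^{-1}E\|\varphi\|_0+E^2 .
\]
Inserting this in the square of \eqref{eqn:high} yields $\|\varphi\|_0^2\lesssim\eps^{-3}E\|\varphi\|_0+\eps^{-2}E^2$, and so $\|\varphi\|_0\lesssim\eps^{-3}E$.
\end{proof}

\begin{lemma}\label{lem:kernel}
For small $\eps>0$, the kernel of $P_\eps$ in $H^\beta$ has dimension at least two.
\end{lemma}

\begin{proof}
We look for periodic solutions of $\Omega\xi'=A_\eps\xi+B_\eps u$, $a_\eps u+C_\eps\xi=0$. Away from the crossings this is the linear system
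\[
\Omega\xi'=(A_\eps-B_\eps C_\eps/a_\eps)\xi .
\]
At a crossing $\theta_*$ it has a simple pole. The residue has rank one, and its non-zero eigenvalue is the exponent $\nu_*$ of the crossing. By Lemma~\ref{lem:cross}, $\nu_*>\beta+\frac12$.

Put $t=\theta-\theta_*$. The method of Frobenius \cite[Ch.~4]{CL} gives, on either side, a basis consisting of $|t|^{\nu_*}\xi_0(t)$ and $n-1$ solutions $\xi_j(t)+l_jt^{\nu_*}\log|t|\,\xi_0(t)$. Here $\xi_0,\dots,\xi_{n-1}$ are analytic at $t=0$, and the logarithmic terms are absent unless $\nu_*$ is an integer. Since $\beta+1<\nu_*+\frac12$, all these functions are locally in $H^{\beta+1}$. This remains true if the first one is given different coefficients on the two sides.

We thus obtain an $(n+1)$-dimensional space of $H^{\beta+1}_{\rm loc}$ solutions on the circle with the other crossing removed. Matching the two such spaces on the two arcs between the crossings imposes $2n$ linear conditions, which leaves dimension at least two. The input $u$ is in $H^\beta$ because $B_\eps u=\Omega\xi'-A_\eps\xi$, and it determines $\xi$.
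\end{proof}

We now fix the crossings by a change of phase. For $\tau\in\real^2$ small, let
\[
\theta=\Theta_\tau(\vartheta)=\vartheta+\tau_1+\tau_2\cos\vartheta .
\]
Let $\mathcal E=\operatorname{span}(1,\cos\vartheta)$. Each $\varphi\in H^{\beta+1}$ can be written as
\[
\varphi=\Pi\varphi+\sin\vartheta\,\Delta\varphi,
\]
where $\Pi\varphi\in\mathcal E$ agrees with $\varphi$ at $0$ and $\pi$. The operator $\Delta:H^{\beta+1}\to H^\beta$ is bounded. To see this, write $1/\sin\vartheta=i/(e^{i\vartheta}-1)+i/(e^{i\vartheta}+1)$. If $\varphi(0)=0$, the Fourier coefficients of $\varphi/(e^{i\vartheta}-1)$ are, up to sign, tail sums of those of $\varphi$, and Hardy's inequality applies. The point $\pi$ is treated in the same way.

Since $\beta>\frac12$, the space $H^\beta$ is an algebra. For small $\eps$ and small $z=(\tau,U)\in\real^2\times H^\beta$, the implicit function theorem gives a unique small solution $X\in (H^{\beta+1})^n$ of
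\[
\Omega X'=\Theta_\tau'\,\big(f(X)+g(X)U\big),
\]
and $X$ is analytic in $(\eps,z)$. Put $\sfa=a(X)$ and $\sfb=b(X)-v(w_\eps\circ\Theta_\tau)$, and define
\[
\cF(\eps,z)=(\Pi\sfa,\ \Pi\sfb,\ U\Delta\sfa+\Delta\sfb)\in\mathcal E\times\mathcal E\times H^\beta .
\]
This is an analytic map between Hilbert spaces, defined near $(0,0)$. Its components satisfy
\begin{equation}\label{eqn:identity}
\mathcal N:=\sfa U+\sfb=U\cF_1+\cF_2+\sin\vartheta\,\cF_3 .
\end{equation}
Hence a zero of $\cF$ gives the solution $(X,U)\circ\Theta_\tau^{-1}$ of \eqref{eqn:bvp}.

Choose $\tau_\eps$ so that $\Theta_{\tau_\eps}$ maps $0$ and $\pi$ to the nearby zeros of $a_\eps/\eps$, and let $z_\eps=(\tau_\eps,u_\eps\circ\Theta_{\tau_\eps})$. This curve is analytic in $\eps$, with $z_0=0$. At $z_\eps$ we have $\cF_1=0$ and $\mathcal N=e_\eps\circ\Theta_{\tau_\eps}$. Then $\cF_2=\Pi\mathcal N$ and $\cF_3=\Delta\mathcal N$ by \eqref{eqn:identity}, so \eqref{eqn:residual} gives
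\begin{equation}\label{eqn:approx}
\cF(\eps,z_\eps)=O(\eps^{N+1}).
\end{equation}

\begin{lemma}\label{lem:L}
Let $N\ge5$. For small $\eps>0$, the operator $L_\eps=D_z\cF(\eps,z_\eps)$ has a right inverse of norm $O(\eps^{-5})$, and $\dim\ker L_\eps\ge2$.
\end{lemma}

\begin{proof}
We denote first variations at $z_\eps$ by $\delta$. Since $\cF_1=0$ there, \eqref{eqn:identity} gives
\begin{equation}\label{eqn:var}
\delta\mathcal N=U\delta\cF_1+\delta\cF_2+\sin\vartheta\,\delta\cF_3 .
\end{equation}
If $\delta\tau=0$, then $\delta\mathcal N=\tilde P\,\delta U$, where $\tilde P=\sfa+O_{-1}$ is $P_\eps$ written in the variable $\vartheta$. Lemmas~\ref{lem:linear} and \ref{lem:kernel} hold for $\tilde P$, because $\Theta_{\tau_\eps}$ tends to the identity in $C^\infty$.

Let $\eta=(\eta_1,\eta_2,\eta_3)$ be a unit vector in the target of $\cF$. We first solve
\[
\tilde P\,\delta U=U\eta_1+\eta_2+\sin\vartheta\,\eta_3 .
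\]
We have $\sfa=\sin\vartheta\,\Delta\sfa$, and $\Delta\sfa/\eps\to c_0$ in $C^\infty$. So $\eta_3/\Delta\sfa$ has norm $O(\eps^{-1})$ in $H^\beta$, and it solves the equation up to an error of norm $O(\eps^{-1})$ in $H^{\beta+1}$. Lemma~\ref{lem:linear} removes the error and gives $\|\delta U\|_\beta=O(\eps^{-4})$.

Next we add to $(0,\delta U)$ a vector tangent to the surface $\tau\mapsto(\tau,u_\eps\circ\Theta_\tau)$. On this surface $\sfa=a_\eps\circ\Theta_\tau$ and $\mathcal N=e_\eps\circ\Theta_\tau$. Since $|a_\eps'|\gtrsim\eps$ at both crossings, a unique $\delta\tau=O(\eps^{-5})$ makes the total variation satisfy $\delta\cF_1=\eta_1$. This changes $\delta\mathcal N$ by a function $\varrho$ with $\|\varrho\|_{\beta+1}\lesssim\eps^{N+1}|\delta\tau|$. Evaluate \eqref{eqn:var} at $0$ and $\pi$, and then divide by $\sin\vartheta$. For the resulting vector $\delta z$, which is linear in $\eta$, we obtain
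\[
L_\eps\,\delta z=\eta+(0,\Pi\varrho,\Delta\varrho)=\eta+O(\eps^{N-4}),\qquad\|\delta z\|=O(\eps^{-5}).
\]
A Neumann series gives the right inverse.

Finally, start from $\delta U\in\ker\tilde P$ and add the tangent vector that makes $\delta\cF_1=0$. The map $\delta U\mapsto\delta z$ is linear and injective, and $\|L_\eps\delta z\|\lesssim\eps^{N+1}\|\delta z\|$. On $(\ker L_\eps)^\perp$ we have $\|L_\eps z\|\gtrsim\eps^5\|z\|$. So a space of dimension at least two meets $(\ker L_\eps)^\perp$ only in zero, and $\dim\ker L_\eps\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Let $L_\eps^*$ be the Hilbert space adjoint. By Lemma~\ref{lem:L}, $\|(L_\eps L_\eps^*)^{-1}\|\lesssim\eps^{-10}$. The families $L_\eps$ and $L_\eps^*$ extend holomorphically to a disc about $\eps=0$. Hence the right inverse $R_\eps=L_\eps^*(L_\eps L_\eps^*)^{-1}$ is holomorphic, with norm $O(|\eps|^{-10})$, on a region
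\[
\mathcal D=\{0<\re\eps<\eps_0,\ |\im\eps|<c(\re\eps)^{10}\}.
\]
Let $N\ge20$. On the ball whose radius is a large constant times $|\eps|^{N+1}$, the map
\[
\eta\mapsto\eta-\cF(\eps,z_\eps+R_\eps\eta)
\]
has Lipschitz constant $O(|\eps|^{N-19})$. By \eqref{eqn:approx} it is a contraction of that ball, if $\eps_0$ is small. Its fixed point gives a zero $\tilde z_\eps=(\tilde\tau_\eps,\tilde U_\eps)$ of $\cF(\eps,\cdot)$. This zero is holomorphic on $\mathcal D$, is real for real $\eps$, and satisfies $\tilde z_\eps-z_\eps=O(|\eps|^{N-9})$. Let $\tilde X_\eps$ be the corresponding state.

The map $W(\eps,\vartheta)=w_\eps(\Theta_{\tilde\tau_\eps}(\vartheta))$ is a diffeomorphism onto a punctured neighborhood of $w=0$. Define
\[
\pi(W(\eps,\vartheta))=\tilde X_\eps(\vartheta),\qquad\kappa(W(\eps,\vartheta))=\tilde U_\eps(\vartheta),\qquad\pi(0)=0,\quad\kappa(0)=0 .
\]
These maps solve \eqref{eqn:bvp} on every orbit, and it remains to check their smoothness. On $\mathcal D$, the differences $\tilde X_\eps-\pi_N\circ W$ and $\tilde U_\eps-\kappa_N\circ W$ are $O(|\eps|^{N-9})$ in $H^{\beta+1}\subset C^{k+1}$ and in $H^\beta\subset C^k$, respectively. Fix an integer $J>k+2$. By Cauchy's estimates, their $\eps$-derivatives up to order $J$ are $O(\eps^{N-9-10J})$, and so are those of $\tilde\tau_\eps-\tau_\eps$. For large $N$, the derivatives of $W^{-1}$ of order $j\le J$ are therefore $O(\eps^{-j})$, as for polar coordinates. Consequently, on the annulus $\eps\le|\zeta|\le2\eps$,
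\[
\|\pi-\pi_N\|_{C^{k+1}}+\|\kappa-\kappa_N\|_{C^k}=O(\eps^{N-9-11J}).
\]
If $N\ge12J+9$, both differences extend by zero to the origin in these classes. Thus $(\pi,\kappa)$ is a $C^k$ solution with $\pi\in C^{k+1}$.

To obtain other solutions, note that $D_z\cF(\eps,\tilde z_\eps)R_\eps=I+O(\eps^{N-19})$. So $D_z\cF(\eps,\tilde z_\eps)$ is onto, and its kernel is complementary to the range $(\ker L_\eps)^\perp$ of $R_\eps$. Near each point $(\eps,\tilde z_\eps)$, the zero set of $\cF$ is therefore a manifold fibered over $\eps$, with fibers of dimension at least two. Nearby points of one fiber give different solutions of \eqref{eqn:bvp}, since the crossings determine $\tau$. We can thus alter the curve $\tilde z_\eps$ within the zero set on any short interval of amplitudes, by an amount that is arbitrarily small in $C^J$. Choose disjoint intervals tending to zero, and alterations small enough to preserve the estimates above. Making or omitting each alteration gives infinitely many distinct germs.
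\end{proof}

%=====================================================
\section{Nonexistence of solutions above the threshold}\label{sec:nonexist}
In this section we prove Theorem~\ref{thm:main}(ii). A solution that is smoother than the exponents allow must be analytic along each orbit, and in the analytic class the problem \eqref{eqn:bvp} is overdetermined.

We use the theorem of Briot and Bouquet in the following form; see \cite{CS}. If $H$ is analytic, $H(0,Z_0)=0$, and no eigenvalue of $D_ZH(0,Z_0)$ is a positive integer, then
\begin{equation}\label{eqn:BB}
t\,\frac{dZ}{dt}=H(t,Z)
\end{equation}
has a solution that is analytic at $t=0$, with $Z(0)=Z_0$.

\begin{lemma}\label{lem:analytic}
Let $(x,u)$ solve \eqref{eqn:bvp} near a crossing with exponent $\nu_*$. If $u\in C^k$ with $k\geq0$ and $k>\nu_*-1$, then $x$ and $u$ are analytic near the crossing.
\end{lemma}

\begin{proof}
We first show that a $C^k$ function $Z$ solving \eqref{eqn:BB} for $t\ne0$ is analytic, provided the eigenvalues of $M=D_ZH(0,Z(0))$ are real and less than $k$. Continuity of $Z$ forces $H(0,Z(0))=0$. If $k\ge1$, write $Z=Z(0)+tZ_1$. Then $Z_1\in C^{k-1}$ solves
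\[
t\,\frac{dZ_1}{dt}=t^{-1}H(t,Z(0)+tZ_1)-Z_1,
\]
an analytic system of the same form with $M$ replaced by $M-I$. We may therefore assume $0\le k<1$.

Let $\tilde Z$ be the analytic solution with $\tilde Z(0)=Z(0)$. The difference $\xi=Z-\tilde Z$ is $O(|t|^k)$ and satisfies $t\,d\xi/dt=(M+o(1))\xi$. Choose $k'<k$ larger than all eigenvalues of $M$. In a suitable Euclidean norm, $|t|^{-k'}|\xi(t)|$ is non-increasing in $|t|$ on each side of zero, for small $|t|$. It tends to zero as $t\to0$, so $\xi$ vanishes near $t=0$.

We now bring \eqref{eqn:bvp} to this form. By \eqref{eqn:bvp1}, $x\in C^{k+1}$. The curve $Y=(x,\theta)$ satisfies $Y'=F_0(Y)+uF_1(Y)$, with $F_0=(f/\Omega,1)$ and $F_1=(g/\Omega,0)$. Take $t=a(x)$ as a $C^{k+1}$ parameter on the curve. Then
\[
\frac{dY}{dt}=\Psi(Y,u):=\frac{F_0+uF_1}{L_{F_0}a+uL_{F_1}a}.
\]
With $\tilde b(Y)=b(x)-v(w_\eps(\theta))$, equation \eqref{eqn:bvp2} reads $tu=-\tilde b(Y)$. Differentiating it for $t\ne0$ gives
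\[
t\,\frac{du}{dt}=\Phi(Y,u):=-u-D\tilde b(Y)\Psi(Y,u).
\]
At $t=0$ the same equation gives $D\tilde b\,\Psi=-u$. Hence at that point
\[
\frac{\partial\Phi}{\partial u}=-1-\frac{L_{F_1}\tilde b+uL_{F_1}a}{L_{F_0}a+uL_{F_1}a}=\nu_*-1 .
\]
Write $Y=Y(0)+tY_1$. Then $Z=(Y_1,u)$ is a $C^k$ solution of \eqref{eqn:BB} with $H=(\Psi-Y_1,\Phi)$. The matrix $M$ is block triangular, with eigenvalues $-1$ and $\nu_*-1$. So $Y$ and $u$ are analytic in $t$. Since $d\theta/dt\ne0$, they are analytic in $\theta$.
\end{proof}

For the next lemma we use the Sard--Smale theorem \cite{Smale}: the regular values of a $C^\infty$ Fredholm map between separable Banach manifolds form a residual set. If the index is everywhere negative, the map has no regular points, and so its image is meager.

\begin{lemma}\label{lem:meager}
There is $\delta_0>0$ such that, for each small $\eps>0$, only a meager set of $p\in\cP$ has the following property: \eqref{eqn:bvp} has an analytic periodic solution with $\max(|x|+|u|)<\delta_0$ and at least one crossing.
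\end{lemma}

\begin{proof}
Choose $\delta_0$ so that $X=X_\eps$ is defined on the ball $\|u\|<\delta_0$ of every $\cA_\sigma$, and so that each solution in the statement has $x=X(u)$. For $0<\sigma<1$, let $\mathcal U_\sigma$ be the set of $u$ in this ball for which $a(X(u))$ has a zero in the strip $|\im\theta|<\sigma$ and none on its boundary. This set is open. The input of each solution in the statement lies in $\mathcal U_\sigma$ for all small rational $\sigma$. It is therefore enough to treat one $\sigma$.

Define $\mathcal Y:\mathcal U_\sigma\to\cA_\sigma$ by $\mathcal Y(u)=a(X(u))u+b(X(u))$. The variational equation of \eqref{eqn:bvp1} bounds the $\theta$-derivative of $DX(u)\delta u$ in terms of $\|\delta u\|$, so $DX(u)$ is compact. Thus $D\mathcal Y(u)$ is a compact perturbation of multiplication by $a(X(u))$. This multiplication is injective. Its range is closed, with codimension equal to the number of zeros of $a(X(u))$ in one period of the strip, counted with multiplicity. Hence $\mathcal Y$ is a Fredholm map of negative index.

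For small $\eps$, the linear map $\mathcal J:\cP\to\cA_\sigma$ given by
\[
\mathcal Jp=v(w_\eps)=-(1+\Omega\partial)^\rho(p\circ w_\eps)
\]
is bounded. Its range is dense. Indeed, this formula takes the functions $|\zeta|^2$, $\re\zeta^j$ and $\im\zeta^j$, $j\geq1$, to a basis of the trigonometric polynomials. The Taylor polynomials of these functions lie in $\cP$, and they converge on a fixed complex neighborhood of $w=0$, which contains $w_\eps(\theta)$ for $|\im\theta|\le1$.

A closed subspace of finite codimension and a dense subspace together span $\cA_\sigma$. So the derivative of $(u,p)\mapsto\mathcal Y(u)-\mathcal Jp$ is onto, and its kernel is complemented because $D\mathcal Y(u)$ is Fredholm. The zero set of this map is thus a separable Banach manifold. The derivative of its projection to $\cP$ has kernel and cokernel isomorphic to those of $D\mathcal Y(u)$. The projection is therefore Fredholm of negative index, and its image is meager.
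\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
Remove from $\cP$ the closed proper subspace $\{Dp(0)=0\}$, and the meager sets of Lemma~\ref{lem:meager} for $\eps=1/j$, with $j$ running over all large integers. What remains is residual.

Suppose that a remaining $p$ admits a $C^k$ solution with $k>\nu-1$. Restrict the solution to the orbit $\eps=1/j$. For large $j$ this gives a solution of \eqref{eqn:bvp} of size less than $\delta_0$. By Lemma~\ref{lem:cross}, $a(x)$ vanishes only at two crossings, and their exponents are less than $k+1$. The solution is analytic at the crossings by Lemma~\ref{lem:analytic}. Elsewhere $u=(v-b)/a$, so $x$ solves an analytic differential equation. Hence the solution is analytic on the whole orbit, contrary to the choice of $p$. Finally, a convergent formal solution would be a $C^k$ solution for every $k$.
\end{proof}

%=====================================================
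\section{Examples}\label{sec:examples}
We begin with the plant that prompted the question. In the first two examples the exosystem is any one satisfying (A1), such as the Duffing oscillator used in \cite{AK}.

\begin{example}
Place the cart and inverted pendulum on a straight rail at an angle $\iota\in(-\frac\pi2,\frac\pi2)$ to the horizontal. In units where gravity and the length of the rod equal one,
\[
\dot x_1=x_2,\qquad\dot x_2=u,\qquad\dot x_3=x_4,\qquad\dot x_4=\sin x_3-u\cos(x_3+\iota).
\]
Here $x_1$ is the position of the cart on the rail and $x_3$ is the angle of the rod from the vertical. Let $h=x_1\cos\iota+\sin x_3$ be the horizontal position of the bob. The linearized plant has transfer function $-\cos\iota/(\lambda^4-\lambda^2)$, so $r=n=4$ and (A2) holds. On the other hand $\rho=2$, with
\[
a=\sin x_3\,\sin(x_3+\iota),\qquad L_f^2h=\sin x_3\,(\cos x_3-x_4^2).
\]
If $\iota\ne0$, then $Da(0)\hat x=-\omega^2\sin\iota\ne0$. Moreover $L_ga=0$, and $L_gL_f^2h$ vanishes to second order. Hence $\nu=0$. \emph{On a tilted rail, however slight the tilt, a generic reference for the bob admits no $C^0$ solution of the FBI equations.}

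On a level rail (A4) fails, and the outcome is the opposite: \emph{there is a $C^k$ solution for every reference and every finite $k$.} To see this, look for $x_3=\phi(w)$, and put
\[
x_1=-p-\sin\phi,\qquad x_2=L_sx_1,\qquad x_4=L_s\phi,\qquad u=L_s^2x_1 .
\]
With $v_0=-L_s^2p$, the FBI equations reduce to
\[
\sin\phi\,(1+L_s^2\cos\phi)=v_0\cos\phi .
\]
Substitute $\phi=2\arcsin(\frac12v_0\sqrt z)$, so that $\cos\phi=1-\frac12v_0^2z$, and let $\mathcal L=v_0L_s$. The equation holds if
\[
\mathcal L^2z=2-\frac{2-v_0^2z}{\sqrt{z-v_0^2z^2/4}}-3(L_sv_0)\,\mathcal Lz-zL_s^2(v_0^2).
\]
This is the invariance equation for a second order differential equation in $z$, driven by the vector field $v_0s$. At the equilibrium $w=0$, $z=1$, $\mathcal Lz=0$, the driving field has zero linear part and the other two eigenvalues are $\pm1$. The center manifold theorem \cite{Carr} gives a solution $z(w)$ of any prescribed finite smoothness, with $z(0)=1$.\hfill$\square$
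\end{example}

\begin{example}
The threshold can depend on the frequency. Take
\[
\dot x_1=x_2,\qquad\dot x_2=x_3+\tfrac12x_4^2+x_1u,\qquad\dot x_3=x_4,\qquad\dot x_4=u,\qquad h=x_1 .
\]
The linearization is a chain of four integrators, and $\hat x=(1,i\omega,-\omega^2,-i\omega^3)$. We have $\rho=2$, $a=x_1$, $L_ga=0$ and $L_gL_f^2h=x_4$. Thus (A2)--(A4) hold at every frequency, and
\[
\nu=\omega^2 .
\]
By Corollary~\ref{cor:reg}, for $\omega>\sqrt3$ the state feedback regulator problem is solvable for every reference with $Dp(0)\ne0$. For $\omega<\sqrt3$ it is generically unsolvable, and for $\omega<1$ the FBI equations generically have no $C^0$ solution. The formal solution exists at all frequencies.\hfill$\square$
\end{example}

\begin{example}
In this example the threshold is attained by a pure sinusoid, for every $d\ge2$. Let $n=d+2$ and $c\in\real$, and take
\[
\dot x_1=x_2,\qquad\dot x_2=x_3-cx_2x_n+x_1u,\qquad\dot x_j=x_{j+1}\ \ (3\le j<n),\qquad\dot x_n=u,
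\]
with $\dot w_1=-w_2$, $\dot w_2=w_1$ and $y=x_1-w_1$. Here $a=x_1$, $L_ga=0$ and $L_gL_f^2h=-c(x_2+x_1x_n)$. So (A1)--(A4) hold, $\nu=c$, and there are $C^k$ solutions for $0\le k<c-1$. We claim that there are none for $k>c-1$, provided $c$ is not a positive integer.

By Lemmas~\ref{lem:cross} and \ref{lem:analytic}, such a solution would be analytic on each small orbit. On that orbit $x_1=\eps\cos\theta$, and $z=x_n$ is the derivative of order $d-1$ of
\[
x_3=-\eps\left(\cos\theta+c\,z\sin\theta+z'\cos\theta\right).
\]
The Fourier coefficients of $z$ therefore satisfy $z_0=0$ and
\[
(j-1-c)z_{j-1}=\frac{2i}{\eps}(ij)^{1-d}z_j-(j+1+c)z_{j+1}+i\delta_{j1},\qquad j\ge1 .
\]
The coefficient on the left is non-zero for $j\ge2$. So $M_j=\max(|z_j|,|z_{j+1}|)$ satisfies $M_{j-1}\le(1+O(1/j))M_j$ for $j\ge2$. Thus $M_1$ is at most $M_j$ times a polynomial in $j$. Since $M_j$ decays exponentially, $z_1=z_2=0$. The equation for $j=1$ then reads $0=i$, which proves the claim.

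For $c=1$ and $d=2$, on the other hand, there is the polynomial solution
\[
\pi(w)=(w_1,\,-w_2,\,-w_1-w_1^2-w_2^2,\,w_2),\qquad\kappa(w)=w_1 .
\]
Hence the residual set in Theorem~\ref{thm:main}(ii) cannot be replaced by the set of all references with $Dp(0)\ne0$.\hfill$\square$
\end{example}

%=====================================================
\section{Conclusion}
We have studied the FBI equations for a nondegenerate planar center and a stabilizable, non-resonant analytic plant whose relative degree drops by at least two, under a transversality assumption. Apart from the borderline $k=\nu-1$, the number \eqref{eqn:nu} decides whether a generic reference admits a $C^k$ solution. Below the threshold, the periodic boundary value problems have families of solutions with at least two parameters, and these assemble into exact solutions near the origin. Above it, they are overdetermined. The uniqueness and the analyticity found in \cite{AK} are therefore both lost in general, and a patchy method for such plants would have to select a solution on each orbit and allow for its limited smoothness at the two crossings.

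\end{document}
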